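\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\ttot}{\tau_{\mathrm{tot}}}
\newcommand{\Jcl}{J^{\mathrm{cl}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A Square-Root Law for Split-Horizon Dual Dynamic Programming on Nonconvex Hydro Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual dynamic programming represents the future by a convex function of the stored water, although hydro production is not convex. We determine how much this costs in closed loop. We consider a cascade of $N$ reservoirs with random inflows and prices, hard storage and flow limits, and plant costs that may be nonconvex and discontinuous. The controller optimizes the exact model over $k$ steps and values the remaining horizon by Lagrangian cuts. If each dam has a margin around the natural river flow, its loss per plant and step is at most of order $\sqrt{\tau/k}$ times a logarithm, where $\tau$ measures the filling time of a \emph{single} reservoir. The bound does not depend on the horizon or the number of scenarios. The number of reservoirs enters only through the logarithm, and can be removed altogether by loosening the coupling between the two parts of the horizon. We prove that the square-root rate is optimal, for the duality gap as well as for the closed-loop loss. For piecewise linear costs and reservoirs of comparable size, we also obtain linear relaxations of arbitrarily small gap per plant and step whose size is linear in $N$. The main tool is a rounding method that replaces any mixture of operating policies by a single feasible policy close to their mean.
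\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ydro} reservoirs shift energy across weeks and seasons, so each operating decision rests on an estimate of what the remaining water will be worth. With more than a few reservoirs, this estimate is usually computed by dual dynamic programming (DDP) \cite{Pereira}, which avoids gridding the state space by describing the future cost as a maximum of affine cuts. Such a function is convex. The true future cost is not, because of head effects, efficiency curves, and forbidden turbine zones.

Several ways of dealing with this mismatch are in use. The production model can be relaxed with McCormick envelopes, and cuts can be derived by Lagrangian relaxation \cite{Cerisola}. Lagrangian cuts are exact for binary states \cite{Zou}, but leave a duality gap for continuous ones; the recent complexity analysis in \cite{Leclere} carries this gap as an error term. Nonconvex cuts close the gap, with a worst-case iteration count that is exponential in the state dimension \cite{Zhang}.

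Flamm, Eichler, Warrington, and Lygeros \cite{Flamm} keep the exact model on an initial stage and use Benders cuts from a linear relaxation for the rest. They report nearly optimal closed-loop behavior. Their error bound concerns a single optimization, and charges the full worst-case relaxation error to every step of the tail. They name the receding horizon and stochastic settings as subjects for further work. Related bounds in terms of the gap of a relaxed tail are given in \cite{Nurkanovic}. The underlying question is how long the exactly modeled stages must be for a convex tail to be adequate.

Standard tools give poor answers for large systems. Shapley--Folkman estimates \cite{Aubin}, which explain the small duality gap of thermal unit commitment \cite{Bertsekas}, require far fewer coupling constraints than subproblems. Here there are $N$ coupling constraints for each subproblem. Performance bounds for predictive control use dissipativity \cite{Gruene} or decaying sensitivity of optimal solutions \cite{Lin}, and neither need hold. One can always steer to a desired state at the start of each stage of $k$ steps. If one reservoir takes about $\tau$ steps to fill, however, a cascade takes about $N\tau$. The resulting relative error is of order $N\tau/k$, and says nothing unless the whole river can be refilled within one stage.

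We show that the filling time of one reservoir is the relevant scale. Theorem~\ref{thm:main} bounds the relative closed-loop loss by $\sqrt{\tau/k}$ times a logarithm, provided the tail is convexified over whole stages, as it is by Lagrangian cuts. Theorem~\ref{thm:free} removes all dependence on $N$ and allows information to arrive within stages. Theorem~\ref{thm:lp} gives an explicit linear program (LP) with a vanishing gap. Theorem~\ref{thm:lower} shows that the exponent $1/2$ cannot be improved. To our knowledge, no earlier bound on this duality gap tends to zero uniformly in the number of reservoirs.

The proofs draw on ideas from other areas. Replacing an average by rapid alternation is the principle of sum-up rounding \cite{Sager}, and of the laminates used to relax scalar variational problems \cite{Dacorogna}. Merging solutions two at a time is familiar from swap rounding \cite{Chekuri}, and varying the accuracy geometrically along a merge tree from quantile sketches \cite{Karnin}. Our lower bound is modeled on the competition between bulk and interface energy in \cite{Kohn}. The new steps are a rounding bound that depends neither on the number of policies being mixed nor on the size of the system, and a repair that remains cheap when flow limits are active for long periods.

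Section II defines the model and the controller. Section III develops the rounding and repair steps, and Section IV derives the closed-loop bounds. Section V constructs the linear model, Section VI proves the lower bounds, and Section VII discusses limitations.

\section{Split-Horizon Problem and DDP Controller}

\subsection{General Problem Formulation}

Reservoirs $i=1,\ldots,N$ lie in series, and the last one is connected to an infinite basin. Reservoir $i$ holds volume $s^i_t$, receives inflow $I^i_t$, and has net release $q^i_t$, which includes spill and is negative when pumping. With $q^0_t=0$ and $s^{N+1}_t=S_{N+1}=0$, the problem is
\begin{subequations}\label{eq:problem}
\begin{align}
J^*=\min\ & \E\sum_{t=0}^{T-1}\sum_{i=1}^N g^i_t(s^i_t,s^{i+1}_t,q^i_t)\\
\text{s.t.}\quad & s^i_{t+1}=s^i_t+I^i_t+q^{i-1}_t-q^i_t,\qquad s_0\text{ given},\\
& 0\le s^i_t\le S_i,\qquad \underline q^i_t\le q^i_t\le\bar q^i_t .
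\end{align}
\end{subequations}
The inflows, flow limits, and cost functions of step $t$ are attached to the time-$t$ nodes of an arbitrary finite scenario tree, and $q_t$ is a function of the node.

We require only that $g^i_t$ be lower semicontinuous, with values in an interval of length $G_i$. After subtracting constants, $0\le g^i_t\le G_i$. This covers the bilinear head effect of \cite{Flamm}, general efficiency curves, and turbine zones that are avoided by spilling. A fixed linear terminal value is affine in the releases and can be included in the $g^i_t$. We set $G=\sum_iG_i>0$, so that $GT$ is the scale of the total cost.

\begin{assume}\label{as:margin}
There is a $\sigma>0$ such that the natural flow $n^i_t=\sum_{j\le i}I^j_t$ satisfies $\underline q^i_t+\sigma\le n^i_t\le\bar q^i_t-\sigma$ at every dam and node.
\end{assume}

In words, each dam can release a little more or a little less than the river would carry without regulation. This implies complete recourse, and holds for the pumped storage system in \cite{Flamm}. We assume it throughout.

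Let $Q_i$ be the largest value of $\bar q^i_t-\underline q^i_t$, and define
\begin{equation}\label{eq:tau}
R_i=S_i+S_{i+1}+Q_i,\qquad
\tau=\sum_{i=1}^N\frac{G_i}{G}\,\frac{R_i}{\sigma},\qquad
\ttot=\sum_{i=1}^N\frac{S_i}{\sigma}.
\end{equation}
Thus $\tau\ge2$ is a weighted \emph{average} of local filling times, whereas $\ttot$ is the time to fill the entire cascade at rate $\sigma$. For similar reservoirs, $\ttot/\tau=O(N)$. We divide the horizon into stages of $k\ge3\tau$ steps, where $k$ divides $T$, and write
\[
L=\ln(k/\tau),\qquad \Lambda=\ln\big(\max\{k,\ttot\}/\tau\big),\qquad 1\le L\le\Lambda .
\]

As the state, we use the total volume stored upstream of each dam, $x^i_t=\sum_{j\le i}s^j_t$, with $x^0_t=0$. The constraints become
\begin{equation}\label{eq:diff}
0\le x^i_t-x^{i-1}_t\le S_i,\qquad
n^i_t-\bar q^i_t\le x^i_{t+1}-x^i_t\le n^i_t-\underline q^i_t,\qquad i=1,\ldots,N .
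\end{equation}
The second interval contains $[-\sigma,\sigma]$. We index $x_{t+1}$ by the nodes of time $t$, so that nonanticipativity is built in. An array satisfying \eqref{eq:diff} is \emph{admissible}, and it is a \emph{policy} if also $x^0_t=0$ throughout. The initial state of a policy is free unless specified. We denote the polytope of states by $\X$ and the given initial state by $\xin$. Any state, held constant in time, is a policy.

\subsection{Convex Approximation of the Tail}

Consider a node $\nu$ at the start of a stage, and count time from there. A \emph{stage policy} $x=(x_0,\ldots,x_k)$ is a policy for the next $k$ steps, and $C(x)$ is its expected cost given $\nu$. Given functions $V_{\nu'}$ for the nodes that start the next stage, put $V^+(x)=\E[V_{\nu'}(x_k)\mid\nu]$.

A \emph{mixture} $\mu$ is a finitely supported probability distribution on stage policies, whose initial states may differ. Its mean $\bar x$ is a stage policy, and $C(\mu)$ denotes its mean cost. Note that $C(\bar x)$ can be much larger than $C(\mu)$. The exact and convexified Bellman operators are
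\begin{align}
(\T V)_\nu(b)&=\min_x\,\{C(x)+V^+(x):x_0=b\},\label{eq:T}\\
(\hat\T V)_\nu(b)&=\min_\mu\,\{C(\mu)+V^+(\bar x):\bar x_0=b\}.\label{eq:That}
\end{align}
For lower semicontinuous $V$, these minima are attained, by compactness and Carath\'eodory's theorem.

A \emph{convex tail} is a family of finite, convex, lower semicontinuous functions $V_\nu$ on $\X$ that vanish at time $T$ and satisfy
\begin{equation}\label{eq:tail}
\hat\T V\le V\le\T V .
\end{equation}
There are two main examples.
\begin{itemize}
\item The recursion $V=\hat\T V$ gives the value functions of the convex program in which each stage cost is replaced by its convex envelope.
\item The recursion $V=\conv(\T V)$ gives the supremum of all Lagrangian cuts
$b\mapsto\pi^\top b+\min_x\{C(x)+V^+(x)-\pi^\top x_0\}$. It satisfies \eqref{eq:tail} because $\hat\T V$ is a convex minorant of $\T V$.
\end{itemize}
The McCormick tail of \cite{Flamm} is relaxed one term at a time, and in general violates the left inequality in \eqref{eq:tail}. For any convex tail, backward induction gives $V\ge0$ and $\underline J\le J^*$, where $\underline J=V_{\mathrm{root}}(\xin)$.

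\subsection{Split-Horizon Controller}

\begin{algorithm}
\caption{Split-horizon control with tail $V$}\label{alg:main}
Set $b=\xin$. At the start of each stage:
\begin{enumerate}
\item Observe the current node $\nu$.
\item Solve \eqref{eq:T}, with the exact model for $k$ steps and $V$ thereafter.
\item Apply the solution for $k$ steps, and let $b$ be the state reached.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} is the forward pass of DDP. It is also the shrinking horizon scheme of \cite{Flamm}, with the exact horizon and the control horizon both equal to $k$. Let $\Jcl$ be its expected cost. Summing over stages shows that
\begin{equation}\label{eq:telescope}
\T V\le V+\Delta\quad\Longrightarrow\quad \Jcl\le V_{\mathrm{root}}(\xin)+\Delta\,T/k .
\end{equation}
If step 2 is solved only to a tolerance, that tolerance is added to $\Delta$.

\section{Rounding and Repair of Mixtures}

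In Sections III--V we choose the unit of volume so that $\sigma=1$. Scalar functions act entrywise on arrays, $\|\cdot\|$ is the largest absolute entry, and $[v]_h=\max\{-h,\min\{v,h\}\}$.

\begin{lemma}\label{lem:ops}
\begin{itemize}
\item[(a)] Admissibility is preserved by adding a constant, and by taking convex combinations, maxima, and minima.
\item[(b)] If $x,y$ are policies and $\varphi$ is nondecreasing and 1-Lipschitz with $\varphi(0)=0$, then $y+\varphi(x-y)$ is a policy. The same holds for states.
\end{itemize}
\end{lemma}

\begin{proof}
Each constraint in \eqref{eq:diff} confines a difference of two entries to an interval. Under each operation, this difference lies between the corresponding differences of the arrays being combined.
\end{proof}

The cost of plant $i$ at a node of time $t$ depends on the entries $x^{i-1}_t,x^i_t,x^{i+1}_t,x^i_{t+1}$, with the third omitted if $i=N$. We call these a \emph{cell}, and write $g_c$ for the cost of cell $c$. We use two facts. First, $g_c$ is unchanged if one constant is added to all entries of $c$. Second, for any two policies, the values of $x-y$ on $c$ lie in an interval of length $R_i$.

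\subsection{Rounding a Mixture}

\begin{lemma}\label{lem:round}
For any mixture $\mu$ with mean $\bar x$ and any $0<r\le k$, there is a stage policy $\tilde x$ with
\[
\|\tilde x-\bar x\|\le r,\qquad C(\tilde x)\le C(\mu)+16\,Gk\sqrt L\,\tau/r .
\]
\end{lemma}

\begin{proof}
We first merge two policies $x,y$. For $w>0$, let $\zeta(v)=\dist(v,2w\mathbb Z)$, draw $U$ uniformly from $[0,2w]$, and set
\begin{equation}\label{eq:merge}
M_w(x,y)=\frac{x+y}{2}+Z,\qquad Z=\frac{\zeta(x-y+U)-\zeta(U)}{2}.
\end{equation}
The same $U$ is used for all entries. Since $\zeta$ has slopes $\pm1$, the result is a policy by Lemma~\ref{lem:ops}(b). Every entry of $Z$ has mean zero and absolute value at most $w/2$.

Fix a cell $c$ of plant $i$. If the values of $x-y+U$ on $c$ lie in one increasing piece of $\zeta$, then $M_w(x,y)-x$ is constant on $c$. If they lie in one decreasing piece, then $M_w(x,y)-y$ is constant on $c$. These events are equally likely, and the probability that neither occurs is at most $R_i/w$. Hence
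\begin{equation}\label{eq:mergecost}
\E\,g_c(M_w(x,y))\le\tfrac12\big(g_c(x)+g_c(y)\big)+G_iR_i/w .
\end{equation}

Suppose next that the weights of $\mu$ are multiples of $2^{-H}$. Place its policies, with the appropriate multiplicities, at the leaves of a complete binary tree of depth $H$. Merge from the leaves to the root with independent draws, using the width
\[
w_j=2^{j/3}a,\qquad a=r/\sqrt{5L/2},
\]
at each of the $2^j$ vertices of depth $j$. Let $\hat x$ be the policy at the root. Since $\sum_{j\ge0}2^{-j/3}<5$, repeated use of \eqref{eq:mergecost} gives
\[
\E\,g_c(\hat x)\le g_c(\mu)+5G_iR_i/a,
\]
where $g_c(\mu)$ is the mean of $g_c$ under $\mu$.

By \eqref{eq:merge}, $\hat x-\bar x$ is the sum of the terms $2^{-j}Z$ over all merges. Taken in the order of execution, these terms are martingale differences in each entry. The squares of their bounds sum to at most
\[
\sum_{j\ge0}2^j\big(2^{-j}w_j/2\big)^2=\frac{a^2}{4}\sum_{j\ge0}2^{-j/3}\le\frac{5a^2}{4}.
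\]
By the Azuma--Hoeffding inequality, a given entry of $\hat x-\bar x$ exceeds $r$ in absolute value with probability at most $2\exp(-2r^2/(5a^2))=2\tau/k$.

Now put $\tilde x=\bar x+[\hat x-\bar x]_r$. This is a policy by Lemma~\ref{lem:ops}(b), and it agrees with $\hat x$ on a given cell except with probability $8\tau/k$. Therefore
\begin{equation}\label{eq:percell}
\E\,g_c(\tilde x)\le g_c(\mu)+G_i\big(8\sqrt L\,R_i/r+8\tau/k\big).
\end{equation}
Sum over cells, weighted by the probabilities of their nodes, and use $\sum_iG_iR_i=G\tau$ and $r\le k$. The claimed cost bound holds in expectation, and hence for some outcome.

For general weights, approximate them by dyadic ones and take a convergent subsequence of the resulting policies. The bounds pass to the limit because $C$ is lower semicontinuous.
\end{proof}

The growth of the widths $w_j$ is essential. With equal widths, the switching cost would be proportional to the depth $H$. Merges far from the root can be coarse because their errors are averaged.

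\subsection{Repairing the Initial State}

The rounded policy starts near the required state, but not at it. Catching up directly may take a whole stage, since the policy may be running at a flow limit. We therefore let such dams keep a fixed offset. A common offset does not affect $g_c$, so we pay only where the offset changes.

Given a policy $x$, states $e^-\le e^+$, a number $B>0$, and $\xi\in[\frac12,1]$, define
\begin{equation}\label{eq:repair}
x^\xi_t=x_t-\min\{(x_t-e^+-\xi t)_+,B\}+\min\{(e^--\xi t-x_t)_+,B\}.
\end{equation}
In words, each entry is moved toward the widening band $[e^--\xi t,\,e^++\xi t]$, but by no more than $B$.

\begin{lemma}\label{lem:repair}
\begin{itemize}
\item[(a)] For a policy $x$ over any number of steps, $x^\xi$ is a policy and $\|x^\xi-x\|\le B$. If $e^-=e^+=e$ and $\|x_0-e\|\le B$, then $x^\xi_0=e$.
\item[(b)] If $x$ is a stage policy and $B\ge\tau$, then $C(x^\xi)\le C(x)+21\,GBL$ for some $\xi\in[\frac12,1]$.
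\end{itemize}
If the scenario tree does not branch within the stage, both statements also hold with time reversed, that is, with $\xi(k-t)$ in place of $\xi t$.
\end{lemma}

\begin{proof}
We can write
\[
x^\xi=\max\Big\{x-B,\ \min\big\{x+B,\ \max\{e^--\xi t,\ \min\{x,\ e^++\xi t\}\}\big\}\Big\}.
\]
The arrays $e^\pm\pm\xi t$ are admissible by Assumption~\ref{as:margin}, so $x^\xi$ is admissible by Lemma~\ref{lem:ops}(a). Its entries with $i=0$ remain zero. The rest of (a) follows from \eqref{eq:repair}.

For (b), draw $\xi$ uniformly. On a cell of plant $i$ at time $t\ge1$, each of the two corrections in \eqref{eq:repair} is constant unless $\xi t$ lies in a certain interval of length $B+R_i+1$. The cost of the cell thus changes with probability at most $4(B+R_i+1)/t$. Since $B\ge\tau\ge2$, the expected increase at step $t$ is at most $G\min\{1,10B/t\}$. The total is at most
\[
G\Big(1+\int_0^k\min\{1,10B/t\}\,dt\Big)\le G\big(1+10B(1+L)\big)\le21\,GBL .
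\]
The argument is the same in reversed time.
\end{proof}

\section{Error Bound in Closed Loop}

\subsection{Sensitivity of the Tail}

The repaired policy does not end where the mixture does, so we need to bound the effect on the tail. For a convex tail $V$, let $f(A)$ be the supremum of $V_\nu(e)-V_\nu(b)$ over all $\nu$ and all states with $\|e-b\|\le A$.

\begin{lemma}\label{lem:lip}
Every convex tail satisfies $f(k/2)\le5\,Gk\Lambda$.
\end{lemma}

\begin{proof}
Let $A=2^lk/2$ with $l\ge0$ an integer, and let $\|e-b\|\le A$. We look ahead by $m=2A$ steps, which is a whole number of stages. If fewer steps remain, then $V_\nu(e)-V_\nu(b)\le2GA$.

Otherwise, start from $b$ and concatenate the means of optimal mixtures in \eqref{eq:That}. As costs are nonnegative, the left inequality in \eqref{eq:tail} shows that the resulting policy $\bar x$ satisfies
\begin{equation}\label{eq:lip1}
V_\nu(b)\ge\E\,V(\bar x_m),
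\end{equation}
where $V$ is evaluated at the node reached after $m$ steps. Apply \eqref{eq:repair} to $\bar x$ with $e^\pm=e$ and $B=A$, and let $y$ be the average of the results for $\xi=\frac12$ and $\xi=1$. This is a policy starting at $e$. By the right inequality in \eqref{eq:tail},
\begin{equation}\label{eq:lip2}
V_\nu(e)\le2GA+\E\,V(y_m).
\end{equation}

Write $v=\bar x_m-e$. At time $m$, the two corrections vary only for $|v|\in[A,2A]$ and $|v|\in[2A,3A]$, respectively. Hence $y_m=(\bar x_m+z)/2$, where
\[
z=\bar x_m-\operatorname{sign}(v)\min\{(|v|-A)_+,2A\}.
\]
By Lemma~\ref{lem:ops}(b), $z$ is a state, and $\|z-\bar x_m\|\le2A$. Convexity of $V$, together with \eqref{eq:lip1} and \eqref{eq:lip2}, gives
\[
f(A)\le2GA+\tfrac12f(2A).
\]
If $A\ge\ttot$, then $\|v\|\le A$ and $z=\bar x_m$, so the last term can be omitted. Let $l_0$ be the first $l$ for which this occurs. Iterating gives $f(k/2)\le Gk(l_0+1)$, and
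$l_0+1\le3+(\log_2(\ttot/k))_+\le5\Lambda$.
\end{proof}

\subsection{Bound for the Split-Horizon Controller}

The next assumption is the usual information structure of stochastic DDP. It includes the deterministic case.

\begin{assume}\label{as:info}
The data of each stage are known at its start.
\end{assume}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:margin} and~\ref{as:info}, for every convex tail and every initial state, Algorithm~\ref{alg:main} satisfies
\[
\underline J\le J^*\le\Jcl\le\underline J+150\,GT\,\Lambda\sqrt{\tau/k}.
\]
\end{theorem}

\begin{proof}
Only the last inequality remains to be shown. It is trivial for $k<16\tau$, since $\Jcl\le GT$. Otherwise, put $r=\sqrt{k\tau}$ and $\eta=4r/k$, so that $r\ge\tau$ and $\eta\le1$.

Fix a node $\nu$ and a state $b$. Let $\mu$ attain the minimum in \eqref{eq:That}, with mean $\bar x$, and write $b'=\bar x_k$ and $d=b'-b$. We construct a stage policy from $b$ to
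\[
e^*=b'-\eta[d]_{k/2}=(1-\eta)\,b'+\eta\,\big(b'-[d]_{k/2}\big).
\]
By Lemma~\ref{lem:ops}(b), $b'-[d]_{k/2}$ is a state. Thus $e^*$ is a state, each of its entries lies between those of $b$ and $b'$, and $\|e^*-b'\|\le2r$. By convexity and Lemma~\ref{lem:lip}, every successor node satisfies
\begin{equation}\label{eq:endvalue}
V_{\nu'}(e^*)\le V_{\nu'}(b')+\eta f(k/2)\le V_{\nu'}(b')+20\,Gr\Lambda .
\end{equation}

Round $\mu$ by Lemma~\ref{lem:round}, and then apply Lemma~\ref{lem:repair} with $e^\pm=b$ and $B=r$. This gives a stage policy $x'$ with $x'_0=b$ and $\|x'-\bar x\|\le2r$. Next, apply Lemma~\ref{lem:repair} to $x'$ in reversed time, with $B=4r$ and
\[
e^+=\max\{e^*,\,b-k/2\},\qquad e^-=\min\{e^*,\,b+k/2\}.
\]
These are states by Lemma~\ref{lem:ops}(a). Call the result $x''$.

At $t=0$, the band $[e^--\xi k,\,e^++\xi k]$ contains $b$, so $x''_0=b$. At $t=k$, we have $\|x'_k-e^*\|\le B$, so $x''_k$ is the entrywise projection of $x'_k$ onto $[e^-,e^+]$. Consider an entry in which $x'_k>e^*$. There $d>-k/2$, since otherwise $e^*=b'+2r\ge x'_k$. It follows that $e^*\ge\min\{b,b'\}>b-k/2$, so $e^+=e^*$ and the projection equals $e^*$. Entries in which $x'_k<e^*$ are symmetric. Hence $x''_k=e^*$.

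Adding the costs of the rounding and the two repairs,
\[
C(x'')\le C(\mu)+16\,Gr\sqrt L+21\,GrL+84\,GrL .
\]
Together with \eqref{eq:endvalue} and \eqref{eq:tail}, this gives
\begin{equation}\label{eq:residual}
(\T V)_\nu(b)\le(\hat\T V)_\nu(b)+141\,Gr\Lambda\le V_\nu(b)+141\,Gr\Lambda .
\end{equation}
The theorem follows from \eqref{eq:telescope}.
\end{proof}

\subsection{Bound Independent of the Number of Reservoirs}

We now drop Assumption~\ref{as:info} and replace $\Lambda$ by $L$. To do so, we let the tail start from a state slightly different from the one in which the exact stage ends.

\begin{assume}\label{as:start}
Initially, $S_i/4\le s^i_0\le3S_i/4$ for all $i$.
\end{assume}

For $k\ge1024\tau$, put $r=\sqrt{k\tau}$, $\eta=32r/k\le1$, and $\rho(b)=(1-\eta)b+\eta\xin$. Given a convex tail $V$, define
\begin{equation}\label{eq:loose}
\tilde V_\nu(e)=\min\{V_\nu(b):b\in\X,\ \|e-\rho(b)\|\le3r\},
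\end{equation}
with value $+\infty$ if no such $b$ exists. This function is convex and uses the same cuts as $V$. Only the equality that couples the two parts of the horizon is replaced, by $2N$ linear inequalities. The applied inputs still satisfy every constraint of \eqref{eq:problem}.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:margin} and~\ref{as:start} hold. For every scenario tree and every convex tail,
\[
0\le J^*-\underline J\le150\,GT\sqrt{\tau/k}\,\ln(k/\tau).
\]
If $k\ge1024\tau$, the expected cost of Algorithm~\ref{alg:main} with $\tilde V$ in place of $V$ exceeds $\underline J$ by at most the same amount.
\end{theorem}

\begin{proof}
For $k<1024\tau$ the right-hand side exceeds $GT$, so it suffices to prove the second statement. Fix a node $\nu$ and a state $e$ with $\tilde V_\nu(e)<\infty$, and let $b$ attain \eqref{eq:loose}. Let $\mu$ attain \eqref{eq:That} at $b$, with mean $\bar x$. Define
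\[
z_t=\xin+\tfrac14[\bar x_t-b]_{k/4}.
\]
The volume of reservoir $i$ under $z$ differs from $s^i_0$ by at most $S_i/4$. Each time increment of $z$ lies between zero and that of $\bar x$. Hence $z$ is a stage policy. The mixture $(1-\eta)\mu+\eta\delta_z$ costs at most $C(\mu)+32\,Gr$, and its mean at time $t$ is $\rho(\bar x_t)+\frac\eta4[\bar x_t-b]_{k/4}$.

Round this mixture to $\tilde x$ by Lemma~\ref{lem:round}. Since $\|\tilde x_0-e\|\le4r$, Lemma~\ref{lem:repair} with $e^\pm=e$ and $B=4r$ gives a stage policy $x'$ with $x'_0=e$ and
\begin{equation}\label{eq:freecost}
C(x')\le C(\mu)+32\,Gr+16\,Gr\sqrt L+84\,GrL\le C(\mu)+132\,GrL .
\end{equation}

We claim that $\|x'_k-\rho(\bar x_k)\|\le3r$. Fix one dam and one scenario, and write
\[
d=\bar x_k-b,\qquad w=\tilde x_k-\rho(\bar x_k),\qquad D=\tilde x_k-x'_k .
\]
Then $|w-\frac\eta4[d]_{k/4}|\le r$ and $\eta k/16=2r$, so $|w|\le3r$. This proves the claim if $D=0$. If $D>0$, then by \eqref{eq:repair},
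\[
k/2<\tilde x_k-e=w+(1-\eta)d+\rho(b)-e\le6r+(1-\eta)d .
\]
As $r\le k/32$, this forces $d>k/4$, and hence $w\in[r,3r]$. Since $D\le4r$, we obtain $|w-D|\le3r$. The case $D<0$ is symmetric.

The claim implies $\tilde V^+(x')\le V^+(\bar x)$. With \eqref{eq:freecost} and \eqref{eq:tail}, we get $\T\tilde V\le\tilde V+132\,GrL$. Moreover, $\tilde V_{\mathrm{root}}(\xin)\le\underline J$ because $\rho(\xin)=\xin$. The controller therefore stays where $\tilde V$ is finite. As $\tilde V\ge0$, summing over stages as in \eqref{eq:telescope} completes the proof.
\end{proof}

\section{Linear Approximate Model}

Computing a Lagrangian cut still requires a nonconvex problem involving all $N$ reservoirs. At the price of a slower rate, we can also convexify along the river.

Suppose that $S_i\ge\theta\sigma\tau$ for all $i$, with $0<\theta\le1$, and put $m=\lceil k/(\theta\tau)\rceil$. Given an offset $i_0$, call dam $i$ a \emph{boundary dam} if $i\equiv i_0\pmod m$. A \emph{block} consists of the entries of one stage between two consecutive boundary dams, inclusive; the first and last blocks extend to the ends of the cascade. Its feasible arrays are those satisfying the constraints \eqref{eq:diff} within the block and the bounds $0\le x^i_t\le\sum_{j\le i}S_j$.

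Discard the costs of the boundary dams. Every other cell lies in one block. Let $\underline J_{\mathrm{blk}}$ be the minimum, over policies starting at $\xin$, of the expected sum of the convex envelopes of the block costs.

\begin{theorem}\label{thm:lp}
Let Assumptions~\ref{as:margin}--\ref{as:start} hold, with $S_i\ge\theta\sigma\tau$ for all $i$. For some offset $i_0$,
\[
0\le J^*-\underline J_{\mathrm{blk}}\le32\,GT\,(\tau/k)^{1/3}\sqrt L .
\]
Suppose also that each $g^i_t$ is the minimum of at most $P$ affine functions, each restricted to a polytope with at most $P$ inequalities, where $P\ge2$. Then $\underline J_{\mathrm{blk}}$ is the value of an LP of size $N P^{O(mk)}$ for each node that starts a stage. A policy whose cost exceeds $\underline J_{\mathrm{blk}}$ by at most the stated bound can be computed in time polynomial in $P^{mk}$ and the input size.
\end{theorem}

\begin{proof}
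The first inequality holds because the discarded costs are nonnegative. For the second, let $\bar x$ attain $\underline J_{\mathrm{blk}}$, and put
\[
\eta=(\tau/k)^{1/3},\qquad r=\eta^2k,\qquad y=(1-\eta)\bar x+\eta\xin .
\]
In each block, take a mixture that attains the convex envelope at $\bar x$, and mix in the constant policy $\xin$ with weight $\eta$. The new mean is $y$, and the added cost over all blocks is at most $\eta GT$.

The proof of Lemma~\ref{lem:round} applies within a block, since its operations also preserve bounds on single entries. It gives feasible block arrays $\tilde x$ within $r$ of $y$. By \eqref{eq:percell} and $\tau/r=\eta$, their total additional cost is at most $16\eta\sqrt L\,GT$.

Let $h_i$ be the distance in index from $i$ to the nearest boundary dam, and define
\[
\phi^i_t=\eta\min\{\dist(t,k\mathbb Z),\ \theta\tau h_i/4\},\qquad
x'=\max\{y-\phi,\ \min\{\tilde x,\ y+\phi\}\}.
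\]
By Assumptions~\ref{as:margin} and~\ref{as:start}, the arrays $\xin\pm\phi/\eta$ are admissible, and hence so are $y\pm\phi$. Thus $x'$ is admissible on each block. It vanishes for $i=0$, and equals $y$ at time zero and wherever blocks meet. The pieces therefore form a policy starting at $\xin$.

We have $x'=\tilde x$ wherever $\phi\ge r$. The remaining cells, and those whose costs were discarded, belong either to one of at most $2\eta k+2\le4\eta k$ steps per stage, or to a plant with $h_i\le4\eta m+1$. For a uniformly random offset, a given plant has the latter property with probability at most $(8\eta m+3)/m\le11\eta$. For some offset, all these cells therefore cost at most $15\eta GT$. Adding the three contributions proves the bound.

For piecewise linear costs, choosing one piece for each cell splits a block problem into at most $P^{mk}$ LPs over polytopes. Its convex envelope is represented by one scaled copy of each LP \cite{Balas}. To obtain a policy, try each offset, compute $y$, and solve each block exactly by enumerating these LPs, with its initial and shared entries fixed to $y$. The result costs no more than $x'$.
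\end{proof}

For fixed $\tau$, $\theta$, $P$, and $\varepsilon$, an error of $\varepsilon GT$ is thus achieved in time polynomial in the number of reservoirs and the size of the scenario tree. The error bound for the McCormick model in \cite{Flamm}, by comparison, is a fixed amount per plant and step.

The same proof applies to a branching river with $p$ headwaters, in which each reservoir releases into one other. Let $x^i$ again be the volume stored upstream of dam $i$, and declare the at most $3p$ dams adjoining a confluence to be additional boundary dams. Every block is then part of a cascade, and the storage constraint at a confluence involves only entries where $x'=y$. Each added dam affects at most $11\eta m$ plants, so the bound increases by at most $33\,pm\,\eta\,T\max_iG_i$.

\section{Tightness of the Error Bounds}

\subsection{Optimality of the Square-Root Rate}

\begin{theorem}\label{thm:lower}
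Let $0<\sigma\le\frac12$, let $k\ge9/\sigma$, and let $T$ be a multiple of $3k$. There are two deterministic instances with continuous piecewise linear costs, satisfying Assumptions~\ref{as:margin}--\ref{as:start}, $1/\sigma\le\tau\le3/\sigma$, and $\ttot\le2k$, such that for every convex tail:
\begin{itemize}
\item[(a)] in the first, $J^*-\underline J\ge\frac1{150}GT\sqrt{\tau/k}$;
\item[(b)] in the second, $\Jcl-J^*\ge\frac1{150}GT\sqrt{\tau/k}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m=\lceil\sqrt{\sigma k}\rceil$, so that $m\le2\sqrt{\sigma k}\le\sigma k$. Take $N=2m$ half-full reservoirs of capacity one, with no inflows and $|q^i_t|\le\sigma$. For a set $K$, define
\[
g^i_K=|q^i|/\sigma+|s^i-s^{i+1}|+\dist(s^i,K),
\]
omitting the middle term for $i=N$. The stages cycle through three types. The cost is $\delta g^i_{\{1/2\}}$ in type A, $g^i_{\{0,1\}}$ in type B, and zero in type C, where $0<\delta\le1$. We take $G_i=3$. The stated bounds on $\tau$ and $\ttot$ follow from \eqref{eq:tau}.

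Since $N/2\le\sigma k$, linear interpolation connects the half-full state with any other state in one stage. Suppose that the tail vanishes at the half-full state at the end of a cycle. By \eqref{eq:tail}, it then vanishes everywhere at the start of stage C. At the start of stage B, it vanishes at the all-empty and all-full states, which can be held at no cost. By convexity it vanishes at the half-full state, and the same then holds at the start of stage A. By induction this is true in every cycle, and $\underline J=0$.

\textit{Proof of (a)}. Take $\delta=1$, and consider any policy over consecutive stages A and B. Let $F$ be its total flow cost and $H$ its remaining cost. For a window $W$ of $m$ consecutive reservoirs, let $\bar s_t$ be their mean volume. Let $H_W$ be their contribution to $H$, and let $F_W$ be the flow cost of the dams at the two ends of $W$.

Over the two stages, $\bar s_t$ varies by at most $\sigma F_W/m$. At each step, the contribution to $H_W$ is at least $\dist(\bar s_t,K)$, because $|s^i_t-\bar s_t|$ is bounded by the sum of the absolute differences between neighbors in $W$. The two sets $K$ are at distance $\frac12$. Pairing step $t$ of A with step $t+k$ of B and averaging gives
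\[
H_W/k+\sigma F_W/m\ge\tfrac12 .
\]
There are $m+1>N/2$ windows. Each reservoir lies in at most $m$ of them, and each dam is an end of at most two. Hence
\begin{equation}\label{eq:lower}
\frac N4\le\frac{mH}{k}+\frac{2\sigma F}{m}\le2\sqrt{\sigma/k}\,(H+F).
\end{equation}
Summing over the $T/(3k)$ cycles,
\[
J^*\ge\frac{NT}{24\sqrt{\sigma k}}\ge\frac{GT}{125}\sqrt{\tau/k}.
\]

\textit{Proof of (b)}. Take $\delta=\sqrt{\tau/k}/750$. Filling all reservoirs in the first stage and keeping them full shows that $J^*\le\delta GT$.

When the controller starts stage A half-full, it can attain the value zero in \eqref{eq:T}, and can do so only by releasing nothing. At the start of stage A, the left inequality in \eqref{eq:tail} bounds the tail below by $\delta\sum_i|s^i-\frac12|$. The controller therefore ends every preceding stage C half-full. It follows that it pays nothing in any stage A, and would also pay nothing there with $\delta=1$. By \eqref{eq:lower}, its cost over the stages B is at least $GT\sqrt{\tau/k}/125$. Subtracting $\delta GT$ gives the claim.
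\end{proof}

Thus Theorem~\ref{thm:main} and the gap bound of Theorem~\ref{thm:free} are attained on these instances up to a factor $O(\ln(k/\tau))$.

\subsection{Dependence on the Network}

No such bound holds for general networks. Place half-full unit reservoirs on a cubic graph with edge expansion at least a fixed $h>0$ \cite{Hoory}. Use reversible links of capacity $\sigma$, one of which leads to the basin, and let $N\ge4\sigma T$. At each step, charge
\[
\sum_{\{i,j\}\text{ an edge}}|s^i-s^j|+\sum_i\dist(s^i,\{0,1\}).
\]
As above, every convex tail gives $\underline J=0$. However, the mean volume $\bar s$ stays in $[\frac14,\frac34]$. Applying the expansion bound to the level sets of $s$ shows that the first sum is at least $\frac h2\sum_i|s^i-\bar s|$. Every step therefore costs at least $\min\{1,h/2\}N/4$, whatever the stage length.

\section{Conclusion}

On a cascade, the worst-case price of describing the future by affine cuts is $\sqrt{\tau/k}$ per plant and step, up to a logarithm. Stages must be long compared with the filling time of a typical reservoir, but can be short compared with that of the river. This holds for arbitrary bounded, lower semicontinuous plant costs, with uncertainty and hard constraints.

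The results are scaling laws. The constants have not been optimized and are too large to certify a practical instance. Errors are measured against the cost range $GT$, and the bounds concern converged tails, without counting the cuts needed to represent them. They do not explain the good performance observed in \cite{Flamm} with an exact stage much shorter than $\tau$; Theorem~\ref{thm:lower} indicates that such an explanation must use more of the cost structure.

It remains open whether the logarithms are necessary, and what the rate is for river trees with many short branches. Costs that couple all plants, such as a shared demand constraint, are also not covered.

\begin{thebibliography}{99}

\bibitem{Pereira}
M. V. F. Pereira and L. M. V. G. Pinto, ``Multi-stage stochastic optimization applied to energy planning,'' \textit{Mathematical Programming}, vol. 52, pp. 359--375, 1991.

\bibitem{Cerisola}
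S. Cerisola, J. M. Latorre, and A. Ramos, ``Stochastic dual dynamic programming applied to nonconvex hydrothermal models,'' \textit{European Journal of Operational Research}, vol. 218, no. 3, pp. 687--697, 2012.

\bibitem{Zou}
J. Zou, S. Ahmed, and X. A. Sun, ``Stochastic dual dynamic integer programming,'' \textit{Mathematical Programming}, vol. 175, pp. 461--502, 2019.

\bibitem{Leclere}
V. Lecl\`ere, ``SDDP has polynomial iteration complexity in the horizon,'' arXiv:2610.12713, 2026.

\bibitem{Zhang}
S. Zhang and X. A. Sun, ``Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization,'' \textit{Mathematical Programming}, vol. 196, 2022.

\bibitem{Flamm}
B. Flamm, A. Eichler, J. Warrington, and J. Lygeros, ``Two-stage dual dynamic programming with application to nonlinear hydro scheduling,'' arXiv:1902.08699, 2019.

\bibitem{Nurkanovic}
A. Nurkanovi\'c, ``Real-time nonlinear mixed-integer model predictive control with horizon-tail relaxations,'' arXiv:2611.09187, 2026.

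\bibitem{Aubin}
J.-P. Aubin and I. Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \textit{Mathematics of Operations Research}, vol. 1, no. 3, pp. 225--245, 1976.

\bibitem{Bertsekas}
D. P. Bertsekas, G. S. Lauer, N. R. Sandell, and T. A. Posbergh, ``Optimal short-term scheduling of large-scale power systems,'' \textit{IEEE Transactions on Automatic Control}, vol. 28, no. 1, pp. 1--11, 1983.

\bibitem{Gruene}
L. Gr\"une, ``Economic receding horizon control without terminal constraints,'' \textit{Automatica}, vol. 49, no. 3, pp. 725--734, 2013.

\bibitem{Lin}
Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, ``Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity,'' arXiv:2210.12312, 2022.

\bibitem{Sager}
S. Sager, H. G. Bock, and M. Diehl, ``The integer approximation error in mixed-integer optimal control,'' \textit{Mathematical Programming}, vol. 133, pp. 1--23, 2012.

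\bibitem{Dacorogna}
B. Dacorogna, \textit{Direct Methods in the Calculus of Variations}, 2nd ed. Springer, 2008.

\bibitem{Chekuri}
C. Chekuri, J. Vondr\'ak, and R. Zenklusen, ``Dependent randomized rounding via exchange properties of combinatorial structures,'' in \textit{IEEE Symposium on Foundations of Computer Science}, 2010.

\bibitem{Karnin}
Z. Karnin, K. Lang, and E. Liberty, ``Optimal quantile approximation in streams,'' in \textit{IEEE Symposium on Foundations of Computer Science}, 2016.

\bibitem{Kohn}
R. V. Kohn and S. M\"uller, ``Surface energy and microstructure in coherent phase transitions,'' \textit{Communications on Pure and Applied Mathematics}, vol. 47, no. 4, pp. 405--435, 1994.

\bibitem{Balas}
E. Balas, ``Disjunctive programming: Properties of the convex hull of feasible points,'' \textit{Discrete Applied Mathematics}, vol. 89, pp. 3--44, 1998.

\bibitem{Hoory}
S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \textit{Bulletin of the American Mathematical Society}, vol. 43, no. 4, pp. 439--561, 2006.

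\end{thebibliography}
\end{document}
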